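# Order-Optimal Quantization Stability on the Probability Simplex at Small KL Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw a distribution on $m$ symbols uniformly at random, and draw a second one uniformly among the distributions within total variation distance $\varepsilon$ of it. The stability of a quantizer is the probability that the two receive the same representative. For the Euclidean and KL quantizers on the positive types of length $K$, Luo, Gabrys, and Farnoud bounded the probability of a change by $O(mK\varepsilon)$. We show that this probability is below $2K\varepsilon$, and that it has order $K\varepsilon$ as $\varepsilon\to0$.

We then consider the largest stability $S^\star$ among all quantizers with worst-case KL distortion at most $D$. For all $m\ge2$, all $0<\varepsilon\le1$, and all $D$ below a universal constant, we prove that $\ln(1/S^\star)$ equals
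$$\min\{1,\varepsilon\sqrt{m/D}\}+m\ln(1+\varepsilon^2/D)$$
up to universal constant factors. The construction works for every $D\le1$. At the distortion of the KL lattice quantizer, it lowers the probability of a change to $O(\sqrt K\,\varepsilon)$. Its codebook is explicit, while its cells are obtained by the probabilistic method and may depend on $\varepsilon$.

## 1. Introduction

An entropy coder that adapts to the symbol frequencies of a file may replace its whole code after a few edits. This is undesirable when compressed files are synchronized or backed up, and it is one of the problems addressed by smooth compression [2]. A remedy is to build the code from a quantized version of the empirical distribution [3]. Coarser quantization makes a change of code less likely, but it raises the redundancy, which is measured by KL divergence.

The distortion side of this trade-off is well studied. Reznik [4] treated Euclidean rounding to type lattices, Geiger and Böcherer [5] treated KL-optimal rounding, and Adler, Tang, and Polyanskiy [6] treated companders. Luo, Gabrys, and Farnoud [1] analyzed the stability $S(\varepsilon)$ of the Euclidean Lattice Quantizer (ELQ) and the KL Quantizer (KLQ). Their main bound is
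$$S(\varepsilon)\ge(1-2\varepsilon/\rho)^{m-1},\qquad 0\le\varepsilon\le\rho/2,\tag{1}$$
where $\rho$ is a lower bound on the inradii of the cells. For the codebook of positive types of length $K$, $\rho$ has order $1/K$. They also showed that KLQ on this codebook has worst-case distortion $D_K=\ln\frac{K}{K-m+1}$; see also Szewczyk [7]. These results leave open whether (1) is tight, and whether other quantizers do better at the same distortion.

Stable rounding has also been studied in Euclidean space. Building on Raz [8], Kindler, O'Donnell, Rao, and Wigderson [9] gave a random rounding of $\mathbb R^m$ to $\mathbb Z^m$ that separates two points with probability at most a constant times their $\ell_2$ distance. Hopkins et al. [10] related such roundings, and isoperimetric lower bounds for them, to replicable estimation. Our setting differs in two ways. A KL constraint requires a resolution that varies over the simplex, and the perturbation is truncated by the boundary of the simplex.

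**Table 1.** Bounds on the probability that the representative changes, for $K=m(k+1)$ and $k\ge1$.

| Setting | From [1] | This paper |
|---|---|---|
| ELQ and KLQ on positive types | $O(mK\varepsilon)$ | at most $(2K-m)\varepsilon$, with slope at least $K/4$ at $\varepsilon=0$ |
| Best quantizer with distortion $\le D_K$ | $O(mK\varepsilon)$ | $O(\sqrt K\,\varepsilon)$ |
| Every quantizer with distortion $\le D_K$, for $k$ above a universal constant | none | $\Omega(\min\{1,\sqrt K\,\varepsilon\})$ |
| Best quantizer with distortion $\le D_K$, uniform type of length $L$, $n\le L/2$ random deletions | $O(mK(n+\sqrt m)/L)$ | $O(\sqrt{mKn}/L)$ |

In this paper, we answer both questions. For ELQ and KLQ, we remove the factor $m$ from (1) and show that the resulting slope has the right order (Theorem 4). We then construct a more stable quantizer for every distortion $D\le1$ (Theorem 8). We prove a matching converse for all quantizers whose distortion is below a universal constant (Theorem 10). In that range, these two theorems determine the best value of $\ln(1/S(\varepsilon))$ up to universal factors, for every $m$ and every $\varepsilon\le1$ (Corollary 11). Section 6 applies the construction to random deletions. Table 1 compares these results with [1].

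The construction combines companding [6] with the trigonometric weights of [8, 9] and correlated sampling [11, 12]. What we add is the exponent $3/4$ and a grid spacing that adapts to the input. The converse uses antisymmetric functions of an exchangeable pair, a device due to Stein [13].

## 2. Preliminaries

Let $m\ge2$, let $\Delta$ be the probability simplex in $\mathbb R^m$, and let $H_0=\{v:\sum_iv_i=0\}$. We write $|\cdot|$ for volume in the appropriate dimension. The letters $c,C$ denote positive universal constants that may change from line to line.

A *quantizer* is a Borel map $\phi:\Delta\to\Delta$ with finite range. Its *distortion* is $\sup_pD(p\|\phi(p))$. For $\ell\in[0,\infty]^m$, set
$$B_\varepsilon(\ell)=\{v\in H_0:\|v\|_1\le2\varepsilon,\ v_i\ge-\ell_i\text{ for all }i\}.$$
Thus $p+B_\varepsilon(p)$ is the total variation (TV) ball of radius $\varepsilon$ around $p$ in $\Delta$. Following [1], the *quantization stability* is
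$$S^\phi(\varepsilon)=\Pr[\phi(p)=\phi(p+v)],\qquad p\sim\mathrm{Unif}(\Delta),\quad v\mid p\sim\mathrm{Unif}(B_\varepsilon(p)).$$
As noted in [1], a lower bound on $S^\phi$ is also a lower bound on the probability that the Huffman codebook built from $\phi(p)$ is unchanged.

For $\varepsilon'\le\varepsilon$ we have $B_{\varepsilon'}(p)\subseteq B_\varepsilon(p)\subseteq(\varepsilon/\varepsilon')B_{\varepsilon'}(p)$. Hence
$$S^\phi(\varepsilon)\ge(\varepsilon'/\varepsilon)^{m-1}S^\phi(\varepsilon').\tag{2}$$
Given a distortion level $D>0$, we use throughout the notation
$$t=\varepsilon\sqrt{m/D},\qquad \mathcal E=\min\{1,t\}+m\ln(1+t^2/m).$$
We always have $\mathcal E\le t+t^2$. If $\varepsilon\le\sqrt D$, we also have $\mathcal E\ge(t+t^2)/4$.

We need two inequalities of Rogers and Shephard for a convex body $B\subset\mathbb R^d$. The first is $|B-B|\le\binom{2d}{d}|B|\le4^d|B|$ [14]. The second is the section–projection inequality [15], which we use in the following form. If $M:\mathbb R^d\to\mathbb R^j$ is linear and onto and $v\sim\mathrm{Unif}(B)$, then
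$$\text{the density of }Mv\text{ is at most }\tbinom dj\big/|MB|.\tag{3}$$

Fix $a=2^{-98}$. Call $p$ *typical* if at most $m/32$ of its coordinates are below $4a/m$. Let $\Lambda(p)=\sum_ip_i^{-1/2}$.

**Lemma 1.** *A uniform $p\in\Delta$ is typical with probability at least $1-4^{-m}$. For every event $F$, we have $\mathbb E[\mathbf 1_F\Lambda(p)]\le2m^{3/2}\sqrt{\Pr F}$.*

*Proof.* Any $j\le m-1$ coordinates of $p$ have joint density at most $(m-1)!/(m-1-j)!\le m^j$. Take $j=\lfloor m/32\rfloor+1$. A union bound shows that $p$ is atypical with probability at most $2^m(4a)^{m/32}=4^{-m}$. The case $j=1$ gives
$$\mathbb E[\mathbf 1_Fp_i^{-1/2}]\le m\int_0^{\Pr F/m}x^{-1/2}\,dx=2\sqrt{m\Pr F}.\qquad∎$$

The next lemma says that truncation by the simplex does not force any single coordinate to move far. It is proved in Appendix A.

**Lemma 2.** *If at least $m/2$ entries of $\ell\in[0,\infty]^m$ are at least $32\varepsilon/m$, then $v\sim\mathrm{Unif}(B_\varepsilon(\ell))$ satisfies $\mathbb E|v_i|^3\le C(\varepsilon/m)^3$ for every $i$.*

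## 3. Lattice Quantizers (ELQ and KLQ)

Fix an integer $k\ge1$ and numbers $0<\alpha\le\delta$ with $m\alpha+km\delta=1$, and put $K=m(k+1)$. The codebook of [1] is
$$\mathcal C_\delta=\Bigl\{\alpha\mathbf 1+\delta w:\ w\in\mathbb Z_{\ge0}^m,\ \textstyle\sum_iw_i=km\Bigr\}.$$
The choice $\alpha=\delta=1/K$ gives the positive types of length $K$. ELQ minimizes $\|p-q\|_2$ over $q\in\mathcal C_\delta$, and KLQ minimizes $D(p\|q)$. We write $w(p)$ for the integer vector of the chosen codeword.

### 3.1 Walls between cells

Up to a common positive factor, raising $w_i$ from $n$ to $n+1$ improves the objective by
$$g_n(p_i)=p_i-\alpha-\delta(n+\tfrac12)\quad\text{(ELQ)},\qquad g_n(p_i)=p_i\ln\frac{\alpha+\delta(n+1)}{\alpha+\delta n}\quad\text{(KLQ)}.$$
In the interior of $\Delta$, these gains strictly decrease in $n$. So $w(p)$ is found by selecting the $km$ largest gains, as in [5].

Consider the finite arrangement of hyperplanes $g_n(p_i)=g_{n'}(p_j)$ with $i\ne j$ and $n,n'<km$. A *wall* is an $(m-2)$-dimensional face of this arrangement, within the interior of $\Delta$, across which $w$ changes.

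**Lemma 3.** *Across each wall $F$, the vector $w$ jumps by $e_i-e_j$ for some $i\ne j$ depending on $F$. The unit normal $\nu_F\in H_0$ in the direction of crossing is a positive multiple of the projection of $\theta e_i-(1-\theta)e_j$ onto $H_0$, for some $\theta=\theta_F\in(0,1)$. For ELQ, $\theta=1/2$. Moreover,*
$$\sum_F|F|\,\langle e_i-e_j,\nu_F\rangle=km(m-1)|\Delta|.\tag{4}$$

*Proof.* Different pairs $\{i,j\}$ give different hyperplanes. At a relative interior point of a wall, the tie for the last selected gain therefore involves exactly one gain of some coordinate $i$ and one gain of some coordinate $j$. These gains are affine in $p_i$ and $p_j$ with positive slopes, and the slopes are equal for ELQ. This proves the claims about the jump and the normal.

Next, if $p_i=0$, then every optimal codeword $q$ has $w_i=0$. Suppose instead that $w_i\ge1$. For KLQ, moving one unit from $i$ to any $j$ with $p_j>0$ improves the objective. For ELQ, we have $q_i-p_i>\delta$, and some $j$ has $q_j<p_j$. Moving one unit from $i$ to $j$ changes the squared distance by $2\delta(\delta-(q_i-p_i)+(q_j-p_j))<0$.

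The field $X(p)=km\,p-w(p)$ takes values in $H_0$, and by the previous paragraph it is tangent to every facet of $\Delta$. Inside each cell, its divergence is $km(m-1)$. Apply the divergence theorem to each cell and sum to obtain (4). ∎

### 3.2 Stability

**Theorem 4 (ELQ and KLQ stability).** *For both quantizers and all $0<\varepsilon\le1$,*
$$S(\varepsilon)\ge1-(2K-m)\varepsilon.$$
*The limit $\sigma=\lim_{\varepsilon\to0}(1-S(\varepsilon))/\varepsilon$ exists, and*
$$K/4\le k(m-1)\le\sigma_{\rm ELQ}\le\sigma_{\rm KLQ}\le2k(m-1)^2/m.$$

*Proof.* Let $V$ be uniform on $\{v\in H_0:\|v\|_1\le2\}$ and independent of $p$. Define
$$\sigma=\frac1{|\Delta|}\sum_F|F|\,\mathbb E|\langle V,\nu_F\rangle|.$$
Given $V$, the points $p$ for which the segment $[p,p+\varepsilon V]$ meets $F$ form a prism of volume $\varepsilon|F||\langle V,\nu_F\rangle|$. So the segment meets a wall with probability at most $\sigma\varepsilon$. Given $V$, it leaves $\Delta$ with probability $1-(1-\varepsilon\|V\|_1/2)^{m-1}\le(m-1)\varepsilon$.

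We can sample the perturbation by using $\varepsilon V$ when $p+\varepsilon V\in\Delta$ and resampling otherwise. Thus
$$1-S(\varepsilon)\le(\sigma+m-1)\varepsilon.\tag{5}$$
The points within distance $2\varepsilon$ of two distinct hyperplanes, counting the facets of $\Delta$, have volume $O(\varepsilon^2)$ for a fixed quantizer. Away from those points the prism count is exact, so $\sigma$ is the stated limit.

Let $f(\theta)=\mathbb E|\theta V_1-(1-\theta)V_2|$. By Lemma 3,
$$\mathbb E|\langle V,\nu_F\rangle|=f(\theta_F)\,\langle e_i-e_j,\nu_F\rangle.$$
The function $f$ is convex and symmetric about $1/2$, so $f(1/2)\le f(\theta)\le f(1)$. Since $\mathbb E\|V\|_1=2(m-1)/m$, we have $f(1)=2(m-1)/m^2$. Since $\mathbb E[V_2\mid V_1]=-V_1/(m-1)$, Jensen's inequality gives $f(1/2)\ge\frac{m}{2(m-1)}f(1)=1/m$.

The bounds on $\sigma$ now follow from (4). Finally, $\sigma+m-1\le2km+m=2K-m$, and (5) gives the first claim. ∎

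To compare with (1), note that the radius in [1] satisfies $\rho\le\delta/\sqrt2$ and $\rho\le\sqrt2\,\alpha$ for both quantizers. With $m\alpha+km\delta=1$, this gives $2/\rho\ge\sqrt2(2K-m)$. So Theorem 4 is strictly stronger than (1) for every $m\ge2$ and every $0<\varepsilon\le\rho/2$. It also covers KLQ with $\alpha<\delta$. The argument in [1] additionally bounds the distance from $p$ to the boundary of its cell, which we do not address.

## 4. An Adaptive Companded Quantizer

In this section, $0<D\le1$.

### 4.1 Definition and codebook

For $p\in\Delta$, let $u_i=p_i^{3/4}$, and let $\tau=\tau(p)>0$ solve
$$8\tau^2\sum_i(u_i+\tau)^{-2/3}=D.\tag{6}$$
The left side increases strictly from $0$ to $\infty$, so $\tau$ is well defined.

For $x\ge0$, define a probability distribution on $\mathbb Z_{\ge0}$ by
$$\mu_x(n)=\cos^2\bigl(\tfrac\pi2(x-n)\bigr)\ \text{ if }|x-n|<1,\qquad\mu_x(n)=0\ \text{ otherwise}.$$

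**Definition 5.** Draw independent variables $U\sim\mathrm{Unif}[0,1]$ and $E_w\sim\mathrm{Exp}(1)$ for $w\in\mathbb Z_{\ge0}^m$. They are shared by all inputs. Given $p$, let $s$ be the largest number of the form $e^{j+U}$, $j\in\mathbb Z$, that does not exceed $\tau(p)$. Put $P(w)=\prod_i\mu_{u_i/s}(w_i)$. Let $w$ minimize $E_w/P(w)$ over the support of $P$, breaking ties lexicographically. The output is
$$\phi(p)_i=\frac{(w_i+1)^{4/3}}{\sum_j(w_j+1)^{4/3}}.$$

**Lemma 6 (Distortion and codebook size).** *Every realization of $\phi$ has distortion at most $D$ and at most $(41D^{-3/4})^m$ codewords.*

*Proof.* Put $z_i=s(w_i+1)$ and $y_i=z_i^{4/3}$. Then $u_i<z_i<u_i+2\tau$, and $0<y_i-p_i\le\frac43z_i^{1/3}(z_i-u_i)$. Using $\ln x\le x-1$,
$$D(p\|\phi(p))=\sum_ip_i\ln\frac{p_i}{y_i}+\ln\sum_iy_i\le\sum_i\frac{(y_i-p_i)^2}{y_i}\le\frac{16}9\sum_i\frac{(z_i-u_i)^2}{z_i^{2/3}}.$$
The function $x^2(u_i+x)^{-2/3}$ increases for $x>0$. So the right side is at most $\frac{64}9\tau^2\sum_i(u_i+2\tau)^{-2/3}\le D$.

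Equation (6) gives $\tau\ge(D/8m)^{3/4}$. Also $s>\tau/e$ and $\sum_iu_i\le m^{1/4}$. Hence
$$\sum_iw_i\le m+m^{1/4}/s\le14mD^{-3/4}.$$
At most $(e(N+m)/m)^m$ nonnegative integer vectors have sum at most $N$, which gives the size bound. ∎

### 4.2 Two fixed inputs

**Lemma 7.** *Let $p,p'\in\Delta$ have companded vectors $u,u'$, and put $\xi=(u'-u)/\tau(p)$. Then*
$$\Pr[\phi(p)\ne\phi(p')]\le10\|\xi\|_2.\tag{7}$$
*If $\|\xi\|_\infty\le1/6$, then also*
$$\Pr[\phi(p)=\phi(p')]\ge\tfrac15e^{-30\|\xi\|_2^2}.\tag{8}$$

*Proof.* *Step 1 (the spacing).* Equation (6) defines $\tau$ as a smooth function of $u\in\mathbb R_{\ge0}^m$. Logarithmic differentiation gives
$$3\,d\tau=\sum_i\gamma_i(du_i+d\tau),\qquad\gamma_i=\frac{\tau}{u_i+\tau}\cdot\frac{(u_i+\tau)^{-2/3}}{\sum_j(u_j+\tau)^{-2/3}}.$$
Since $\sum_i\gamma_i\le1$, we get $|\tau'-\tau|\le\frac12\|u'-u\|_\infty$. The spacings $s,s'$ of the two inputs therefore satisfy
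$$\Pr[s\ne s']\le\min\{1,|\ln(\tau'/\tau)|\}\le2|\tau'-\tau|/\tau\le\|\xi\|_\infty.$$

*Step 2 (the rounding).* Fix $U$ such that $s=s'$. Let $P,P'$ be the two product distributions, and put $h=(u'-u)/s$, so that $|h_i|\le e|\xi_i|$. For $w$ in both supports, both inputs select $w$ with probability
$$\Bigl(\sum_{w'}\max\Bigl\{\frac{P(w')}{P(w)},\frac{P'(w')}{P'(w)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{P(w),P'(w)\}}{1+\mathrm{TV}(P,P')}.$$
This is the standard computation for exponential clocks [12]. Summing over $w$, the outputs agree with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})$.

The curve $x\mapsto\sqrt{\mu_x}$ is $\frac\pi2$-Lipschitz in $\ell_2$. So the affinity $\beta_i=\sum_n\sqrt{\mu_{u_i/s}(n)\mu_{u_i'/s}(n)}$ is at least $1-\pi^2h_i^2/8$. With $\beta=\prod_i\beta_i$, Cauchy–Schwarz gives
$$\mathrm{TV}(P,P')\le\sqrt{1-\beta^2}\le\Bigl(2\sum_i(1-\beta_i)\Bigr)^{1/2}\le\tfrac\pi2\|h\|_2.$$
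Together with Step 1, this proves (7), because $1+\pi e<10$.

If $\|\xi\|_\infty\le1/6$, then $|h_i|\le1/2$, and so $\beta_i\ge e^{-2h_i^2}$. Given $U$, the outputs then agree with probability at least $(1-\mathrm{TV})/2\ge\beta^2/4\ge\frac14e^{-30\|\xi\|_2^2}$. Since $\Pr[s=s']\ge5/6$, this proves (8). ∎

Let $p$ be an interior point and $v=p'-p$. The inequality $|1-x^{3/4}|\le|1-x|$ gives $|u_i'-u_i|\le p_i^{-1/4}|v_i|$. Equation (6) gives $\tau^2\ge D/(8\Lambda(p))$. Therefore
$$|\xi_i|\le\frac{|v_i|}{r_i},\qquad\text{where}\quad r_i^2=\frac{D\sqrt{p_i}}{8\Lambda(p)}\quad\text{and}\quad\sum_ir_i^{-2}=\frac{8\Lambda(p)^2}{D}.\tag{9}$$

### 4.3 Stability

**Theorem 8 (Achievability).** *For all $m\ge2$, $0<D\le1$, and $0<\varepsilon\le1$, the random quantizer of Definition 5 satisfies*
$$\mathbb E\,S^\phi(\varepsilon)\ge e^{-C\mathcal E}.$$
*Hence, for each such $m,D,\varepsilon$, some deterministic quantizer with distortion at most $D$ and at most $(41D^{-3/4})^m$ codewords has $S^\phi(\varepsilon)\ge e^{-C\mathcal E}$.*

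*Proof.* In Steps 1 and 2 we assume $\varepsilon\le c_1\sqrt D$, where $c_1\le a/8$ is a universal constant fixed in Step 2. Lemma 2 then applies to $B_\varepsilon(p)$ for every typical $p$.

*Step 1 (a linear bound).* For typical $p$, Lemma 2 gives $\mathbb E[v_i^2\mid p]\le C\varepsilon^2/m^2$. For every $p$, we have $|v_i|\le\varepsilon$. By (7), (9), Jensen's inequality, and Lemma 1,
$$1-\mathbb ES^\phi(\varepsilon)\le\frac{C\varepsilon}{\sqrt D}\,\mathbb E\Bigl[\Lambda(p)\Bigl(\frac1m+\mathbf 1_{\{p\text{ atypical}\}}\Bigr)\Bigr]\le\frac{C\varepsilon}{\sqrt D}\bigl(\sqrt m+m^{3/2}2^{-m}\bigr)\le Ct.\tag{10}$$

*Step 2 (a Gaussian bound).* To use (8), we need every coordinate of the perturbation to be small. We bound the probability of this from below by a change of variables.

By Lemma 1, with probability at least $1/2$ the point $p$ is typical and $\Lambda(p)\le8m^{3/2}$. Fix such a $p$, and set $b_i=r_i/12$. By (9), $(\varepsilon/m)^2\sum_ib_i^{-2}\le Ct^2$. By Lemma 2 and Markov's inequality, there is a universal $C_1$ such that, with $\eta=C_1t^2/m$, the set
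$$G=\Bigl\{v\in B_\varepsilon(p):\ \sum_i\frac{v_i^2}{b_i^2}\le\eta m,\ \ \sum_i\frac{|v_i|^3}{b_i^2}\le\eta\varepsilon\Bigr\}$$
has at least half the volume of $B_\varepsilon(p)$.

Let $J=\{i:p_i\ge4a/m\}$, and let $\omega$ be the uniform distribution on $J$. For $i\in J$, we have $\omega_i\le2/m$ and $b_i\ge c\sqrt D/m$. Choose $c_1$ so small that $\eta\le1/2$ and $\varepsilon/m\le b_i$ for $i\in J$. Define $T:H_0\to H_0$ by
$$\psi_i(x)=\frac{x}{\sqrt{1+x^2/b_i^2}},\qquad\Sigma(v)=\sum_i\psi_i(v_i),\qquad(Tv)_i=(1-\eta)\bigl(\psi_i(v_i)-\Sigma(v)\omega_i\bigr).$$

Let $v\in G$. Since $|x-\psi_i(x)|\le|x|^3/b_i^2$ and $\sum_iv_i=0$, we have $|\Sigma(v)|\le\eta\varepsilon$. Hence $|\Sigma(v)|\omega_i\le\min\{\eta p_i,\ \varepsilon/m,\ b_i\}$ for every $i$. Also, $\psi_i(v_i)$ lies between $0$ and $v_i$, and $|\psi_i|\le b_i$. It follows that
$$\|Tv\|_1\le(1-\eta)(2+\eta)\varepsilon\le2\varepsilon,\qquad(Tv)_i\ge-(1-\eta^2)p_i,$$
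$$|(Tv)_i|\le r_i/6,\qquad\sum_i(Tv)_i^2/r_i^2\le Ct^2.$$
So $T(G)\subseteq B_\varepsilon(p)$. By (8) and (9), each perturbation in $T(G)$ preserves the output with probability at least $\frac15e^{-Ct^2}$.

The map $T$ is injective. Indeed, if $Tv=Tv'$, then $(\psi_i(v_i)-\psi_i(v_i'))_i$ is a multiple of $\omega$. The entries of $v-v'$ are then all nonnegative or all nonpositive, and they sum to zero.

To compute the Jacobian, put $\lambda_i=\psi_i'(v_i)=(1+v_i^2/b_i^2)^{-3/2}\le1$. On $H_0$, the derivative of $T/(1-\eta)$ agrees with the matrix $\mathrm{diag}(\lambda)+\omega(\mathbf 1-\lambda)^{\mathsf T}$. This matrix preserves coordinate sums, so its determinant equals that of its restriction to $H_0$. For $v\in G$, the Jacobian of $T$ is therefore
$$(1-\eta)^{m-1}\Bigl(\prod_i\lambda_i\Bigr)\sum_i\frac{\omega_i}{\lambda_i}\ge e^{-2\eta m}e^{-3\eta m/2}\ge e^{-Ct^2}.$$
Thus $|T(G)|\ge\frac12e^{-Ct^2}|B_\varepsilon(p)|$. Averaging over $p$ gives
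$$\mathbb ES^\phi(\varepsilon)\ge\tfrac1{20}e^{-Ct^2}.\tag{11}$$

*Step 3 (all $\varepsilon$).* Use (10) when its right side is at most $1/2$, and (11) otherwise. For $\varepsilon\le c_1\sqrt D$, this gives $\mathbb ES^\phi(\varepsilon)\ge e^{-C(t+t^2)}\ge e^{-4C\mathcal E}$.

For larger $\varepsilon$, apply (2) with $\varepsilon'=c_1\sqrt D$:
$$-\ln\mathbb ES^\phi(\varepsilon)\le Cm+m\ln\frac{\varepsilon}{c_1\sqrt D}\le Cm\ln\Bigl(1+\frac{\varepsilon^2}D\Bigr).$$
Some realization is at least as stable as the average, and Lemma 6 applies to it. ∎

## 5. A Converse for All Quantizers

The pair $(p,p+v)$ is not exchangeable, because $|B_\varepsilon(p)|$ depends on $p$. We first replace it by an exchangeable pair that differs only in coordinates far from zero. We then use a test function to show that the second point tends to drift away from the codeword of the first.

### 5.1 An exchangeable pair

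Group the coordinates into pairs $\{2l-1,2l\}$, for $l\le\lfloor m/2\rfloor$. Consider the pairs in which both coordinates of $p$ are at least $a/m$. If these pairs cover at least $m/2$ coordinates, call them *active*. Otherwise, no pair is active. For typical $p$ the first case occurs, because $2(m/3-m/32)\ge m/2$.

Let $A$ be the union of the active pairs, and let $p^A$ be $p$ with its entries in $A$ replaced by $\infty$. In this section, $p$ is uniform on $\Delta$, and $v\mid p$ is uniform on the enlarged body $B_\varepsilon(p^A)$. For each active pair, set
$$x_l=p_{2l-1},\qquad s_l=p_{2l-1}+p_{2l},\qquad h_l=|v_{2l-1}-v_{2l}|,\qquad I_l=[a/m,\ s_l-a/m].$$
Let $\mathcal F$ be the $\sigma$-field generated by $A$, by $(p_i,v_i)_{i\notin A}$, and by $s_l$, $h_l$, and $v_{2l-1}+v_{2l}$ for the active pairs.

Let $\zeta_l$ be i.i.d., independent of $(\mathcal F,p)$, and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $\tilde x_l=x_l+\zeta_lh_l$ if this lies in $I_l$, and $\tilde x_l=x_l$ otherwise. Obtain $\tilde p$ from $p$ by replacing each active pair with $(\tilde x_l,s_l-\tilde x_l)$.

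**Lemma 9.** *Given $\mathcal F$, the pair $(p,\tilde p)$ is exchangeable. If $\varepsilon$ is below a universal constant, then every quantizer satisfies*
$$S^\phi(\varepsilon)\le e^{m\varepsilon^2}\Pr[\phi(p)=\phi(\tilde p)]^{1/2}.$$

*Proof.* Replace the entries of $p$ in $A$ by $\infty$ one at a time. Lemma 2 applies at each stage, since $|A|\ge m/2$ whenever $A$ is nonempty. By Markov's inequality, the ratio of the old volume to the new one is at least $1-C(\varepsilon/a)^3\ge e^{-\varepsilon^2}$. Hence $|B_\varepsilon(p^A)|\le e^{m\varepsilon^2}|B_\varepsilon(p)|$, and
$$S^\phi(\varepsilon)\le e^{m\varepsilon^2}\Pr[p+v\in\Delta,\ \phi(p)=\phi(p+v)].\tag{12}$$

The body $B_\varepsilon(p^A)$ does not depend on the $x_l$, and it is invariant under swapping the two coordinates of an active pair. So, given $\mathcal F$, the $x_l$ are uniform on $I_l$, the signs $\varsigma_l$ of $v_{2l-1}-v_{2l}$ are uniform, and all these variables are independent.

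Given $\mathcal F$, observing $p+v$ amounts to observing the numbers $x_l+\varsigma_lh_l/2$. The resulting posterior is a product over $l$. Its $l$th factor is uniform on $\{x_l,\ x_l+\varsigma_lh_l\}\cap I_l$.

We may therefore realize $\tilde p$ as a conditionally independent copy of $p$ given $(\mathcal F,p+v)$, with $\zeta_l$ equal to $\varsigma_l$ times a fair bit. This proves exchangeability. By Jensen's inequality, the square of the probability in (12) is at most
$$\Pr[p+v\in\Delta,\ \phi(p)=\phi(\tilde p)=\phi(p+v)]\le\Pr[\phi(p)=\phi(\tilde p)].\qquad∎$$

### 5.2 Upper bound on stability

**Theorem 10 (Converse).** *There are universal constants $c,D_0>0$ such that, for all $m\ge2$, $0<D\le D_0$, and $0<\varepsilon\le1$, every quantizer with distortion at most $D$ satisfies*
$$S^\phi(\varepsilon)\le e^{-c\mathcal E}.$$

*Proof.* Pinsker's inequality gives $\|p-\phi(p)\|_1\le\sqrt{2D}$ for every $p$.

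*Step 1 (large perturbations).* Suppose $\varepsilon\ge32\sqrt D$. The difference of two points in the same cell lies in $\sqrt{2D}\,(\Delta-\Delta)$, while $B_\varepsilon(p)\supseteq\varepsilon(\Delta-p)$. By the difference-body inequality,
$$S^\phi(\varepsilon)\le(4\sqrt{2D}/\varepsilon)^{m-1}\le(\sqrt D/\varepsilon)^{(m-1)/2}\le e^{-c\mathcal E}.$$

From now on, $\varepsilon\le32\sqrt D$. We take $D_0$ so small that Lemma 9 applies and $\varepsilon\le a/64$. Put
$$H=64\varepsilon/m,\qquad R=2^{12}\sqrt D/m.$$
Then $H\le a/m$ and $H\le R/2$.

*Step 2 (many pairs are useful).* Call an active pair *useful* if
$$p_{2l-1},\,p_{2l}\ge4a/m,\qquad|x_l-\phi(p)_{2l-1}|\le R/2,\qquad a\varepsilon/m\le h_l\le H.$$
For typical $p$, the first condition excludes at most $m/32$ pairs. Pinsker's inequality gives the same bound for the second condition. The bound $\sum_lh_l\le2\varepsilon$ gives it for the condition $h_l\le H$.

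It remains to count the small $h_l$. For any $j$ active pairs, the differences $v_{2l-1}-v_{2l}$ map $B_\varepsilon(p^A)$ onto the $\ell_1$ ball of radius $2\varepsilon$ in $\mathbb R^j$. That ball has volume $(4\varepsilon)^j/j!$. By (3), the joint density of these differences, given $p$, is at most $(m/4\varepsilon)^j$. So the probability that more than $m/32$ active pairs have $h_l<a\varepsilon/m$ is at most $2^m(a/2)^{m/32}\le4^{-m}$.

Thus, with probability at least $1-2\cdot4^{-m}$, there are at least $m/3-4m/32\ge m/5$ useful pairs. Let $\mathcal G$ be the event that at least $m/20$ useful pairs have $\zeta_l\ne0$. The symmetry of the binomial distribution and Hoeffding's inequality give
$$\Pr\mathcal G\ge\tfrac14,\qquad\Pr\mathcal G^c\le3e^{-m/40}.\tag{13}$$

*Step 3 (a test function).* Let $\kappa(x)=\max\{-1,\min\{1,x\}\}$. For an active pair, let $\chi_l(x)$ be the truncation to $[0,1]$ of $\frac ma\min\{x,s_l-x\}-2$. For a codeword $q$, put
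$$f_{l,q}(x)=\int_0^x\chi_l(y)\,\kappa\Bigl(\frac{y-q_{2l-1}}R\Bigr)dy.$$
Then $|f_{l,q}'|\le1$, and $f_{l,q}''\ge-m/a$ almost everywhere. Summing over the active pairs with $h_l\le H$, define
$$\Psi=\frac1{2H\sqrt m}\sum_l\bigl(f_{l,\phi(p)}(\tilde x_l)-f_{l,\phi(p)}(x_l)\bigr).$$
On the event $\phi(p)=\phi(\tilde p)$, exchanging $p$ and $\tilde p$ changes the sign of $\Psi$. Write $\tilde S$ for the probability of this event. Exchangeability gives
$$1-\tilde S\ge\mathbb E\,\kappa(\Psi),\qquad\tilde S\le2\Pr[\Psi\le0].\tag{14}$$

Abbreviate $f=f_{l,\phi(p)}$. If $x_l+\zeta_lh_l\notin I_l$, then $\chi_l$ vanishes between $x_l$ and that point, because $h_l\le a/m$. So in every case the $l$th summand is
$$f(x_l+\zeta_lh_l)-f(x_l)=\zeta_l\,\frac{f(x_l+h_l)-f(x_l-h_l)}2+\zeta_l^2\,\frac{f(x_l+h_l)+f(x_l-h_l)-2f(x_l)}2.$$
The coefficient of $\zeta_l$ has absolute value at most $H$. The coefficient of $\zeta_l^2$ is at least $-mH^2/(2a)$. For a useful pair, $f''=1/R$ on $(x_l-h_l,x_l+h_l)$, so this coefficient equals $h_l^2/(2R)\ge a^2\varepsilon^2/(2m^2R)$.

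Let $N$ be the part of $\Psi$ that is linear in $\zeta$. There are at most $m/2$ summands, so for a universal $c_2>0$,
$$\Psi\ge N+c_2t\,\mathbf 1_{\mathcal G}-\tfrac8a\sqrt D\,t.\tag{15}$$

*Step 4 (the two tails).* Condition on $\mathcal F$, $p$, and all the $|\zeta_l|$. This determines $\mathcal G$, and $N$ becomes a weighted sum of independent uniform signs with variance at most $1/8$. Hence, conditionally,
$$\mathbb E\kappa(N)=0,\qquad\Pr[|N|\le\tfrac12]\ge\tfrac12,\qquad\Pr[N\le-z]\le e^{-4z^2}\quad(z\ge0).$$
The function $\kappa$ is nondecreasing and $1$-Lipschitz. Also, $\kappa(N+z)-\kappa(N)\ge\min\{z,\frac12\}$ when $|N|\le\frac12$ and $z\ge0$. Take $D_0$ so that $\frac8a\sqrt{D_0}\le c_2/2$. Then (13)–(15) give
$$1-\tilde S\ge\tfrac18\min\{c_2t,\tfrac12\}-\tfrac8a\sqrt D\,t,\qquad\tilde S\le6e^{-m/40}+2e^{-c_2^2t^2}.$$

Since $t^2\le2^{10}m$, the second inequality gives $\tilde S\le e^{-ct^2}$ for all $t$ above a universal constant $t_0\ge1$. After decreasing $D_0$, the first gives $1-\tilde S\ge ct$ for all $t\le t_0$. So $\tilde S\le e^{-c_3(t+t^2)}$ for a universal $c_3>0$.

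Finally, $m\varepsilon^2=Dt^2$. If also $D_0\le c_3/4$, Lemma 9 yields
$$S^\phi(\varepsilon)\le e^{-c_3(t+t^2)/4}\le e^{-c_3\mathcal E/4}.\qquad∎$$

### 5.3 The optimal trade-off

Let $S^\star(m,D,\varepsilon)$ be the supremum of $S^\phi(\varepsilon)$ over all quantizers with distortion at most $D$.

**Corollary 11.** *For all $m\ge2$, $0<D\le D_0$, and $0<\varepsilon\le1$,*
$$c\,\mathcal E\le\ln\frac1{S^\star(m,D,\varepsilon)}\le C\,\mathcal E,\qquad\mathcal E=\min\Bigl\{1,\varepsilon\sqrt{\frac mD}\Bigr\}+m\ln\Bigl(1+\frac{\varepsilon^2}D\Bigr).$$
*For every $k\ge1$ and $K=m(k+1)$, we have $1-S^\star(m,D_K,\varepsilon)\le C\sqrt K\,\varepsilon$. If $k\ge1/D_0$, we also have $1-S^\star(m,D_K,\varepsilon)\ge c\min\{1,\sqrt K\,\varepsilon\}$.*

*Proof.* The first claim combines Theorems 8 and 10. The same theorems give $1-S^\star\le Ct$ for $D\le1$, and $1-S^\star\ge c\min\{1,t\}$ for $D\le D_0$. Since $(m-1)/K\le D_K\le1/k$, we have $K/2\le m/D_K\le2K$, which gives the other claims. ∎

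By Theorem 4, as $\varepsilon\to0$ the probability of a change under ELQ or KLQ on positive types therefore exceeds the optimum at distortion $D_K$ by a factor of at least $c\sqrt K$.

## 6. Stability under Random Deletions

We now turn to the model simulated in [1]. A sequence of length $L$ has a type $p$ that is uniform over all types of length $L$. We delete $n$ positions uniformly at random and call the new type $p'$.

**Proposition 12.** *For $0<D\le1$ and $1\le n\le L/2$, some realization of the quantizer in Definition 5 satisfies*
$$\Pr[\phi(p)\ne\phi(p')]\le\frac{Cm\sqrt n}{L\sqrt D}.$$

*Proof.* We may assume $m/L\le\sqrt D$, since otherwise the claim is trivial. The variance formula for sampling without replacement gives
$$\mathbb E[(p_i'-p_i)^2\mid p]=\frac{np_i(1-p_i)}{(L-n)(L-1)}\le\frac{4np_i}{L^2}.$$
Zero coordinates stay zero, and the others satisfy $|u_i'-u_i|\le p_i^{-1/4}|p_i'-p_i|$. Hence $\mathbb E[\|u'-u\|_2\mid p]\le2\sqrt n\,m^{1/4}/L$.

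Let $N_0$ be the number of zero coordinates of $p$, and let $\Lambda_+=\sum_{p_i>0}p_i^{-1/2}$. By (6), $D/8\le\tau^2\Lambda_++\tau^{4/3}N_0$. Therefore
$$1/\tau\le(16\Lambda_+/D)^{1/2}+(16N_0/D)^{3/4}.$$
Each value of $Lp_i$ has probability at most $(m-1)/(L+m-1)\le m/L$. So $\mathbb EN_0\le m^2/L$, and splitting at $p_i=1/m$ gives $\mathbb E\Lambda_+\le3m^{3/2}$.

By Jensen's inequality and $m/L\le\sqrt D$, we get $\mathbb E[1/\tau]\le Cm^{3/4}/\sqrt D$. Now (7) gives the bound on average over $\phi$, and hence for some realization. ∎

At $D=D_K$, this bound is $O(\sqrt{mKn}/L)$. The deletion bound in [1] is $O(mK(n+\sqrt m)/L)$. That bound allows arbitrary deletion patterns, whereas Proposition 12 assumes random ones.

## 7. Conclusion

The two lattice quantizers change their representative at a rate of order $K$ per unit of TV perturbation, a factor of order $m$ below the previous bound. Another quantizer with the same worst-case KL distortion achieves a rate of $O(\sqrt K)$. For distortion below a universal constant, we determined the best value of $\ln(1/S(\varepsilon))$ up to universal factors, for every alphabet size and perturbation radius.

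The constants in Sections 4–6 are not optimized and are too large for practical use, and direct evaluation of Definition 5 takes time exponential in $m$. The converse concerns quantization stability only, since different representatives can share a Huffman codebook.

## Appendix A. Moments of a truncated TV ball

*Proof of Lemma 2.* For $m=2$, the claim follows from $|v_i|\le\varepsilon$. Let $m\ge3$, $b=4\varepsilon/m$, and $B=B_\varepsilon(\ell)$. Since $\sum_i\mathbb E|v_i|\le2\varepsilon$, some index $j$ has $\ell_j\ge8b$ and $\mathbb E|v_j|\le b$.

Let $B'\supseteq B$ be obtained by dropping the constraint $v_j\ge-\ell_j$. Let $f_i$ be the density of $v_i$ under Lebesgue measure on $B'$ divided by $|B|$. We define it pointwise through the volumes of the slices $B'\cap\{v_i=x\}$. By the Brunn–Minkowski inequality, each $f_i$ is log-concave. Its integral is $Z=|B'|/|B|$. On $[-\ell_j,\infty)$, the function $f_j$ is the true density of $v_j$.

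*Step 1 ($Z\le2$).* Markov's inequality gives $\Pr[|v_j|\le2b]\ge1/2$. So some $x_0\in[-2b,2b]$ has $f_j(x_0)\ge1/(8b)$. Since $\int_{4b}^{8b}x\,dx=24b^2$ and $\mathbb E|v_j|\le b$, some $x_1\in[-8b,-4b]$ has $f_j(x_1)\le1/(24b)$. By log-concavity,
$$f_j(x)\le\frac{3^{-(x_1-x)/(10b)}}{24b}\qquad\text{for }x\le x_1.$$
Thus $Z\le1+10/(24\ln3)<2$.

*Step 2 (the densities at zero).* At least $m/2-1\ge m/6$ entries of $\ell$ other than $\ell_j$ are at least $32\varepsilon/m$. So $B'$ contains a point with $v_j=\varepsilon$. It also contains a point with $v_j=-\varepsilon$.

Take the cone over the slice at $x_0$ whose apex is the one of these two points on the other side of zero. This cone lies in $B'$, so
$$f_j(0)\ge\Bigl(\frac{\varepsilon}{\varepsilon+|x_0|}\Bigr)^{m-2}f_j(x_0)\ge\frac{e^{-8}}{8b}.$$
For $i\ne j$, swapping coordinates $i$ and $j$ maps $B'\cap\{v_j=0\}$ into $B'\cap\{v_i=0\}$. Hence $f_i(0)\ge f_j(0)$.

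*Step 3 (the third moment).* Let $f$ be log-concave on $[0,\infty)$, with $f(0)>0$ and integral $M\in(0,\infty)$. Compare it with $g(x)=f(0)e^{-f(0)x/M}$, which has the same integral. The function $\ln(f/g)$ is concave and vanishes at $0$. So there is an $x_*$ with $f\ge g$ before $x_*$ and $f\le g$ after it. Then $\int_0^\infty(x^3-x_*^3)(f-g)\,dx\le0$, which gives
$$\int_0^\infty x^3f(x)\,dx\le\frac{6M^4}{f(0)^3}.$$
Applying this to $f_i$ on both half-lines,
$$\mathbb E|v_i|^3\le\int|x|^3f_i(x)\,dx\le\frac{12Z^4}{f_i(0)^3}\le Cb^3.\qquad∎$$
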